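# Nearly Linear-Work Solution of Complex and Block Diagonally Dominant Systems Using Sparse Factors and Parallel Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diagonal dominance is the classical setting of the Gauss–Seidel algorithm, but the number of sweeps can grow polynomially with the condition number. Nearly linear-time solvers are known for diagonally dominant matrices that are real or Hermitian. We remove both restrictions. A randomized algorithm solves every nonsingular complex row diagonally dominant system in nearly linear work and polylogarithmic parallel depth, including the set-up. The bounds count exact arithmetic operations and are polylogarithmic in the condition number and the inverse accuracy. They extend to block dominance in the spectral norm, at a cost polynomial in the block size, and to H-matrices with a given bound on the inverse of the normalized comparison matrix. The algorithm builds sparse approximate factors whose pivot blocks are solved by Jacobi or Gauss–Seidel sweeps that halve the error. It uses no graph sparsifier and no other fast solver.

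**Keywords:** Gauss–Seidel algorithm; matrix factorization; diagonal dominance; directed connection Laplacians; parallel algorithms

## 1. Introduction

Large data sets on networks lead to large sparse linear systems. Their coefficients are often complex numbers or small matrices. Examples include (i) Laplace transforms of passage times in semi-Markov models, (ii) diffusion of phases or rotations along directed links, and (iii) upwind convection–diffusion schemes with Bloch boundary conditions. Such systems are diagonally dominant but in general not Hermitian. Relaxation methods apply to them, but can be very slow.

Chang, Wu and Wang [1] solve a complex system $Vy=c$ by writing $V=WH$ and running parallel Gauss–Seidel iterations on the factors. A related scheme for the Kaczmarz algorithm appears in [2]. The benefit depends on the factors, and [1] ends by asking how to choose them. Useful factors must be easy to relax, small enough to store, and cheap to find. We show that, for diagonally dominant systems, approximate factors meet all three requirements.

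Let $V$ be an $n\times n$ array of complex $d\times d$ blocks, $m$ of them nonzero, with invertible diagonal blocks. Let $N$ be a nonnegative $n\times n$ matrix with zero diagonal and the off-diagonal block pattern of $V$. We assume that

$$
N_{uv}\ge\|V_{uu}^{-1}V_{uv}\|\ \ (u\ne v),\qquad \sup_{t\ge0}\|N^t\|_\infty\le\kappa,\qquad \|V\|\,\|V^{-1}\|\le\kappa. \tag{1}
$$

Unmarked norms are Euclidean or spectral. The middle condition is automatic when the row sums of $N$ are at most one. This covers weak row dominance and the block dominance of [3] in the spectral norm. The condition also holds when $N$ has spectral radius below one and $\|(I-N)^{-1}\|_\infty\le\kappa$, which is the case of H-matrices.

**Main result (Theorem 4).** *Given $V$, $N$ and $\kappa$ satisfying (1), a randomized algorithm solves $Vy=c$ to relative error $\epsilon$, with high probability, in*

$$
m\cdot\operatorname{poly}\big(d\log(n\kappa/\epsilon)\big)\ \text{ arithmetic operations and depth }\ \operatorname{poly}\big(d\log(n\kappa/\epsilon)\big).
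$$

Spielman and Teng [4] obtained nearly linear time for real symmetric dominant matrices, and Peng and Spielman [5] added polylogarithmic depth. The theory then grew in two directions. Kyng et al. [6] treated Hermitian block dominant matrices, including connection Laplacians. Cohen et al. [7–9] treated real nonsymmetric matrices, with later advances in [10–12] and an extension to M-matrices in [13]. The approximation notion of [14] allows one complex phase common to all edges. We know of no earlier nearly linear-time solver for non-Hermitian dominant matrices with arbitrary phases, even for $d=1$. General-purpose bounds are polynomial in $\kappa$ or superquadratic in $n$ [15].

There is a specific obstacle to combining the two directions. The nearly linear-time directed solvers repeatedly sparsify a graph while preserving its weighted degrees, and with phases this is not enough. Take four unit edges $1\to3$, $1\to4$, $2\to3$, $2\to4$, one of which carries the phase $e^{i\theta}$. On the constant vector their energy is of order $\theta^2$. A degree-preserving reweighting changes their quadratic form by order $\theta$.

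We therefore never sparsify, and instead keep the number of edges from growing. This takes three ingredients:

1. An elimination rule that creates only $1+\epsilon$ edges per edge removed. It works on a star, where there are no cycles around which phases can accumulate.
2. A combinatorial test that finds the few edges too important for this rule, so that they can be split beforehand.
3. Relay vertices, which allow an arbitrary vertex set to be eliminated in logarithmically many parallel rounds.

The closest earlier works are [6,9,10]. Eliminating strongly dominant blocks comes from [6,10], and [10] also uses enlarged matrices and the stability of Schur complements. Unbiased degree-preserving elimination, and an error norm built from all levels, come from [9]. Splitting edges to avoid sparsification is due to Kyng and Sachdeva [16] in the undirected case. Our test adapts the spanner bundles of Koutis [17] to matrix labels. The final scaling argument follows [7,13].

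Section 2 sets up the problem and Section 3 describes the algorithms. Convergence is proved in Section 4, and time and memory are bounded in Section 5. Section 6 examines the dominance assumption, and Section 7 concludes.

## 2. Factorized Systems and Diagonal Dominance

### 2.1. Divide-and-Iterate with Exact Factors

The rate of the randomized Gauss–Seidel algorithm on $A$ is bounded by $\varrho_A=1-\sigma_{\min}^2(A)/\|A\|_F^2$, where $\sigma_{\min}$ is the least nonzero singular value [18]. The question in [1] is to minimize $\max(\varrho_W,\varrho_H)$. For unrestricted factors, the usual variational formula for the nuclear norm $\|\cdot\|_*$ answers it.

**Proposition 1.** *Over all factorizations $V=WH\neq0$ with $W$ of full column rank and $H$ of full row rank, the minimum of $\max(\varrho_W,\varrho_H)$ is $1-\sigma_{\min}(V)/\|V\|_*$.*

**Proof.** We have $\|V\|_*\le\|W\|_F\|H\|_F$ and $\sigma_{\min}(V)\ge\sigma_{\min}(W)\sigma_{\min}(H)$. Hence $(1-\varrho_W)(1-\varrho_H)\le\sigma_{\min}^2(V)/\|V\|_*^2$. If $V=P\Sigma Q^*$ is a compact singular value decomposition, then $W=P\Sigma^{1/2}$ and $H=\Sigma^{1/2}Q^*$ attain the bound. □

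Even this optimum leaves a bound of at least order $\|V\|\|V^\dagger\|$ steps per digit, and the factors are generally dense. We therefore allow approximate factors, diagonal scalings and an outer correction loop.

### 2.2. Dominant Matrices as Networks

A *network* has $n$ vertices, an additional *ground* $0$, and $m$ directed edges. Parallel edges are allowed. An edge $e=(u\to v)$, with $u\ne v$, has a weight $w_e>0$ and a label $T_e\in\mathbb C^{d\times d}$ with $\|T_e\|\le1$. At each vertex $v$, the incoming and outgoing weights have the same total $D_v$. Each vertex also carries a block $J_v$ with $\operatorname{Re}J_v=(J_v+J_v^*)/2\succeq0$.

We identify the network with the matrix $S$ given by

$$
(Sy)_u=(D_uI+J_u)y_u-\sum_{e=(u\to v)}w_eT_ey_v,\qquad y_0=0. \tag{2}
$$

The network has *margin* $\mu$ if $\operatorname{Re}J_v\succeq\mu I$ for all $v$. Its *size* is $\omega=\sum_v(2D_v+\|J_v\|)\ge\|S\|$. Reversing the edges shows that $S^*$ is also a network. Section 5 reduces (1) to networks.

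If an operation creates a loop with weight $w$ and label $T$ at $u$, we delete it and add $w(I-T)$ to $J_u$. This preserves the matrix and the margin, and does not increase the size. Loops at the ground are discarded.

For $e=(u\to v)$, define

$$
q_e(y)=\|y_u\|^2+\|y_v\|^2-2\operatorname{Re}\,y_u^*T_ey_v .
$$

Write $\|y\|_S^2=\operatorname{Re}\,y^*Sy$. Since the labels are contractions and the degrees are balanced,

$$
q_e(y)\ge\max\big\{\|T_ey_v-y_u\|^2,\ \|T_e^*y_u-y_v\|^2\big\},\qquad
\|y\|_S^2=\tfrac12\sum_ew_eq_e(y)+\sum_v\operatorname{Re}\,y_v^*J_vy_v . \tag{3}
$$

As in [8], we write $\tilde S\approx_\epsilon S$ if

$$
|x^*(\tilde S-S)y|\le\epsilon\|x\|_S\|y\|_S\quad\text{for all }x,y.
$$

The Schur complement of $S$ onto a vertex set $C$ is $\operatorname{Sc}(S,C)$.

**Conventions.** We count exact arithmetic operations, comparisons and draws of uniform or exponential random numbers. Accuracies satisfy $0<\epsilon\le1/2$. For a network of margin $\mu>0$, put

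$$
\ell=\log\frac{2(m+n)d\,\omega}{\mu\,\epsilon}.
$$

The symbol $\Phi$ denotes any quantity bounded by a fixed polynomial in $d\ell/\epsilon$. "With high probability" means with failure probability at most $e^{-c\ell}$, for any prescribed constant $c$. All parameters of intermediate networks will have logarithm $O(\ell)$, so union bounds over all steps are valid.

## 3. Parallel Factorization Approach for Linear Systems

### 3.1. Eliminating an Independent Set

Suppose that $S$ has positive margin and that no edge joins two vertices of $F$. Vertices of $F$ without edges are simply deleted. For any other $v\in F$, let the incoming edges $i$ have tails $u_i$ and weights $a_i$. Let the outgoing edges $j$ have heads $u_j$ and weights $b_j$. The matrix $\Gamma_v=D_v(D_vI+J_v)^{-1}$ is a contraction.

A *coupling* at $v$ is a nonnegative array $\pi_{ij}$ with row sums $a_i$ and column sums $b_j$. Given couplings at all vertices of $F$, delete $F$ and insert the edges $u_i\to u_j$ with weight $\pi_{ij}$ and label $T_i\Gamma_vT_j$. The result is a network $S_\pi$. The product couplings $\pi_{ij}=a_ib_j/D_v$ give exactly the Schur complement.

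We reach a sparse coupling by repeated halving. A *group* $G$ at $v$ consists of weighted pieces of incoming and outgoing edges, with the same total weight $D_G$ on each side. To *halve* it, sort its incoming weights as $a_1\ge a_2\ge\cdots$. Draw an independent uniform sign $\zeta_l$ for each pair $(2l,2l+1)$, and set

$$
\sigma_{2l}=\zeta_l,\qquad \sigma_{2l+1}=-\zeta_l,\qquad \sigma_1=-\frac1{a_1}\sum_l\zeta_l(a_{2l}-a_{2l+1}). \tag{4}
$$

An unpaired last piece receives $\sigma=0$. Then $|\sigma_1|\le1$ and $\sum_ia_i\sigma_i=0$. Define $\sigma_j'$ for the outgoing pieces in the same way, independently. The two children of $G$ receive the weights $a_i(1\pm\sigma_i)/2$ and $b_j(1\pm\sigma'_j)/2$. Pieces of weight zero are dropped.

**Algorithm 1** (Independent-set elimination). *Input:* $S$, $F$, $\epsilon$.

1. Split edges into parallel copies as in Lemma 2 below. Put $k=\lceil8/\epsilon\rceil$.
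2. At each $v\in F$, start with one group containing all $s_v$ incident edges. Halve all its groups $j_v$ times, where $j_v\ge0$ is least with $s_v\le k2^{j_v}$.
3. In each final group, lay the incoming pieces as consecutive arcs on a circle of circumference $D_G$. Lay the outgoing pieces on the same circle with an independent uniform rotation. Couple each pair of pieces by the length of their overlap.
4. Return the resulting network $S_\pi$.

### 3.2. Eliminating an Arbitrary Set

The vertices outside the target set $C$, including those created along the way, are called *auxiliary*.

**Algorithm 2** (Approximate Schur complement). *Input:* a network $S$ of margin 1, a set $C$, and $\epsilon$. Put $r=\lceil c_1\ell\rceil$ and $\eta=\epsilon/(8r)$, with $c_1$ a large constant. Repeat the following steps $r$ times.

1. Put each auxiliary vertex in $F$ independently with probability $1/2$.
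2. For each $v\in F$ that receives total weight $D_v'>0$ from $F$, create a *relay* $v'$. Redirect those edges to $v'$. Add an edge $v'\to v$ with weight $D'_v$ and label $I$.
3. Change $J_{v'}$ from $0$ to $(\eta/n)I$ at each new relay.
4. The set $F$ is now independent. Eliminate it by Algorithm 1 with accuracy $\eta$.

Finally, identify all auxiliary vertices with the ground.

### 3.3. Factorizing and Iterating

In this algorithm $\ell$ is evaluated at $\epsilon=1/2$.

**Algorithm 3** (Factor and iterate). *Input:* a network $V$ of margin 1 and a vector $c$. Put $p=\lceil c_2\ell\rceil$, with $c_2$ a large constant. Let $S_0=V$, with vertex set $C_0$.

*Factorization.* For $i=0,\dots,p-1$, as long as $C_i$ is nonempty:

1. Mark each vertex of $C_i$ independently with probability $1/8$. Let $F_i$ contain the marked vertices $v$ that send at most $D_v/2$ to marked vertices and receive at most $D_v/2$ from them.
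2. Put $C_{i+1}=C_i\setminus F_i$. Obtain $S_{i+1}$ from $(S_i,C_{i+1})$ by Algorithm 2 with accuracy $1/(16p)$.

Let $W$ have the block columns $S_i[C_i,F_i]$ and let $H$ have the block rows $S_i[F_i,C_i]$, both padded with zeros. Let $\Lambda$ be block diagonal with the *pivots* $\Lambda_i=S_i[F_i,F_i]$.

*Iteration.* Starting from $y=0$, repeat

$$
Wx=c-Vy,\qquad Hz=\Lambda x,\qquad y\leftarrow y+z. \tag{5}
$$

The two block triangular systems are solved level by level, by relaxation on the pivots.

## 4. Convergence Studies

### 4.1. Auxiliary Lemmas

We use two published results.

**Matrix Hoeffding inequality** ([19], Theorem 1.3,applied to Hermitian dilations). Let $Z_i$ be independent, mean-zero $n_1\times n_2$ matrices. Suppose $Z_iZ_i^*\preceq P_i$ and $Z_i^*Z_i\preceq Q_i$ for fixed $P_i,Q_i$, and let $s^2=\max(\|\sum P_i\|,\|\sum Q_i\|)$. Then

$$
\Pr\Big(\big\|\textstyle\sum Z_i\big\|\ge t\Big)\le(n_1+n_2)\,e^{-t^2/(8s^2)} . \tag{6}
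$$

**Low-diameter decomposition** [20]. An unweighted undirected multigraph can be partitioned into clusters with spanning trees of depth $O(\log n)$, so that at most half of the edges join different clusters. This takes nearly linear expected work and polylogarithmic expected depth. Restarting gives the same guarantee with high probability, at the cost of a factor $O(\ell)$.

The first lemma explains how approximations pass through elimination.

**Lemma 1.** *Let all matrices below be networks, and suppose that the blocks being eliminated are invertible.*

*(a) If $S_t\approx_{\epsilon_t}S_{t-1}$ for $1\le t\le r$, then $S_r\approx_{\epsilon'}S_0$ with $\epsilon'=\prod_t(1+\epsilon_t)-1$. If $\tilde S\approx_\epsilon S$, then $S\approx_{2\epsilon}\tilde S$.*

*(b) If $\tilde S\approx_\epsilon S$, then $\operatorname{Sc}(\tilde S,C)\approx_{2\epsilon}\operatorname{Sc}(S,C)$.*

*(c) If $\sum_{u,v}\|\tilde S_{uv}-S_{uv}\|\le\epsilon$, and $S$ has $\operatorname{Re}J_v\succeq I$ on $C$, then $\operatorname{Sc}(\tilde S,C)\approx_\epsilon\operatorname{Sc}(S,C)$.*

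**Proof.** The relation $\tilde S\approx_\epsilon S$ implies $(1-\epsilon)\|x\|_S^2\le\|x\|_{\tilde S}^2\le(1+\epsilon)\|x\|_S^2$. This and the triangle inequality give (a).

Let $x,y$ be vectors on $C$. Choose extensions $\hat x$ of $x$, and $\hat y,\tilde y$ of $y$, such that $S^*\hat x$, $S\hat y$ and $\tilde S\tilde y$ vanish outside $C$. Writing $K=\operatorname{Sc}(S,C)$, we have

$$
\|\hat x\|_S=\|x\|_K,\qquad\|\hat y\|_S=\|y\|_K,\qquad
x^*\big(\operatorname{Sc}(\tilde S,C)-K\big)y=\hat x^*(\tilde S-S)\tilde y . \tag{7}
$$

For (b), the vector $z=\tilde y-\hat y$ vanishes on $C$. Hence $z^*Sz=-z^*(\tilde S-S)\tilde y$, and so $\|z\|_S\le\epsilon\|\tilde y\|_S$. It follows that $\|\tilde y\|_S\le2\|\hat y\|_S$, and (7) gives the claim.

For (c), first suppose that both networks have a margin $\nu>0$. Then $\|(D_vI+J_v)^{-1}\|\le1/(D_v+\nu)$. By (2), the largest block norms of $\hat x$ and $\tilde y$ are attained on $C$. For zero margin, add $\nu I$ and let $\nu\to0$. The last expression in (7) is therefore at most $\epsilon\|x\|\|y\|$ in modulus. Finally, (3) and (7) give $\|x\|\le\|x\|_K$ and $\|y\|\le\|y\|_K$. □

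The next lemma makes every edge individually unimportant. The number of added edges depends on $m$ only through $\ell$.

**Lemma 2.** *Let $S$ have margin $\mu>0$, and put $\tau=c_0\epsilon^3/\ell^4$ for a small constant $c_0>0$. With high probability, one can split edges into parallel copies, adding at most $n\Phi$ edges, so that*

$$
w_eq_e(x)\le\tau\|x\|_S^2\qquad\text{for every edge }e\text{ and every }x. \tag{8}
$$

*The work is $(m+n)\Phi$ and the depth is $\Phi$.*

**Proof.** Since $q_e(x)\le2\|x\|^2$, edges of weight at most $\tau\mu/2$ already satisfy (8). Divide the others into $O(\ell)$ classes, with weights in each class differing by at most a factor of two. Put $\theta=\tau\mu/(4d\omega)$, and write $q_B=\sum_{f\in B}q_f$.

We claim that in any subset $E$ of a class we can find a set $B$ of $O(nd\ell)$ edges such that

$$
q_e(x)\le2d\theta\|x\|^2+\beta\,q_B(x)\quad(e\in E),\qquad\beta=O(d^2\ell^2). \tag{9}
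$$

*Short paths.* Ignore directions and treat the ground as a vertex. Apply low-diameter decomposition to $E$, then to the edges between clusters, and so on. The union $B_1$ of the resulting forests has $O(n\ell)$ edges. The ends of each $e=(u\to v)\in E$ are joined in $B_1$ by a simple path of length at most $h=O(\ell)$.

Multiply the labels or their adjoints along this path, according to the directions of its edges. By (3) and the triangle inequality, this gives a contraction $P_e$ with

$$
\|x_v-P_ex_u\|^2\le h\,q_{B_1}(x).
$$

*Local forms.* Define the $d\times d$ matrix $0\preceq K_e\preceq4I$ by

$$
z^*K_ez=\|z\|^2+\|P_ez\|^2-2\operatorname{Re}\,z^*T_eP_ez .
$$

The function $\sqrt{q_e}$ is a seminorm in the pair $(x_u,x_v)$, and its value at $(0,z)$ is $\|z\|$. Comparing the pairs $(x_u,x_v)$ and $(x_u,P_ex_u)$ gives

$$
q_e(x)\le2x_u^*K_ex_u+2h\,q_{B_1}(x),\qquad x_u^*K_ex_u\le2q_e(x)+2h\,q_{B_1}(x). \tag{10}
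$$

At each vertex $u$, in parallel, start with $G_u=\theta I$. While some $e\in E$ with tail $u$ has $\operatorname{tr}(G_u^{-1}K_e)>d$, select it and add $K_e$ to $G_u$. No edge is selected twice. Each selection at least doubles $\det G_u$, and $G_u\preceq(\theta+4m)I$. Hence $O(d\ell)$ edges are selected at $u$.

At termination, $K_e\preceq dG_u$ for every $e\in E$ with tail $u$. Let $B$ consist of $B_1$ and all selected edges. Apply the first inequality of (10) to $e$, and the second to the selected edges at its tail. This proves (9).

*Peeling.* From each class, successively remove $t=\lceil8\beta/\tau\rceil$ such sets $B$. An edge that remains satisfies (9) for $t$ disjoint sets. Averaging, and using $w_e\le\omega$ and (3), gives

$$
w_eq_e(x)\le2d\theta\omega\|x\|^2+\frac{2\beta}t\sum_fw_fq_f(x)\le\tau\|x\|_S^2 .
$$

At most $n\Phi$ edges were removed. Put each back as $\lceil2/\tau\rceil$ equal parallel copies. These satisfy (8) by (3). The construction consists of $\Phi$ rounds, each of work $(m+n)\Phi$ and depth $\Phi$. □

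We can now analyze the random coupling.

**Lemma 3.** *With high probability, Algorithm 1 returns a network*

$$
S_\pi\approx_\epsilon\operatorname{Sc}(S,F^c)
$$

*with at most $(1+\epsilon)m+n\Phi$ edges, in work $(m+n)\Phi$ and depth $\Phi$. At each surviving vertex, $D_v$ and $2D_v+\|J_v\|$ do not increase, and $\operatorname{Re}J_v$ does not decrease.*

**Proof.** *Edge count.* A group of $s$ pieces has children of at most $s/2+2$ pieces each. A final group at $v$ thus has at most $s_v2^{-j_v}+4\le k+4$ pieces.

If $j_v\ge1$, then $2^{j_v}<2s_v/k$. In every case, the final groups at $v$ contain at most $(1+\epsilon)s_v$ pieces in total. On each circle, the number of overlapping pairs is at most the number of arc endpoints, which is at most the number of pieces. With Lemma 2, this proves the edge bound.

Degrees of surviving vertices change only through the removal of loops, which gives the last assertion. There are $O(\ell)$ halving levels, each implemented by sorting and prefix sums. This gives the work and depth bounds.

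*The error form.* Equip the vectors on all vertices with the Hilbert norm $\|\cdot\|_S$. For edges entering and leaving $v\in F$, define maps into $\mathbb C^d$ by

$$
X_ix=T_i^*x_{u_i}-x_v,\qquad Y_jy=T_jy_{u_j}-y_v .
$$

Adjoints and norms of these maps refer to that Hilbert norm. By (3) and (8),

$$
\sum_ia_iX_i^*X_i\preceq2I,\quad\sum_jb_jY_j^*Y_j\preceq2I,\quad a_i\|X_i\|^2\le\tau,\quad b_j\|Y_j\|^2\le\tau, \tag{11}
$$

where the sums run over all of $F$. These inequalities remain true for the pieces at every halving level.

The difference of two couplings has zero row and column sums. Therefore, whatever values $x$ and $y$ take on $F$,

$$
x_{F^c}^*(S_\pi-S_{\pi'})y_{F^c}=-\sum_{v\in F}\sum_{i,j}(\pi_{ij}-\pi'_{ij})\,(X_ix)^*\Gamma_v(Y_jy). \tag{12}
$$

We bound the norm of this form as the coupling changes.

*One halving level.* Condition on the earlier levels, and use the product coupling inside each current group. Halving $G$ changes $a_ib_j/D_G$ into $a_ib_j(1+\sigma_i\sigma_j')/D_G$. Up to sign, the error operator of this level is therefore

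$$
\sum_G\frac{A_G^*\Gamma_GB_G}{D_G},\qquad A_G=\sum_{i\in G}a_i\sigma_iX_i,\quad B_G=\sum_{j\in G}b_j\sigma'_jY_j, \tag{13}
$$

where $\Gamma_G=\Gamma_v$ for a group at $v$. Put

$$
P_G=\sum_{i\in G}a_iX_i^*X_i,\qquad Q_G=\sum_{j\in G}b_jY_j^*Y_j .
$$

By (4), $A_G=\sum_l\zeta_l\alpha_l$ with

$$
\alpha_l=a_{2l}X_{2l}-a_{2l+1}X_{2l+1}-(a_{2l}-a_{2l+1})X_1 .
$$

Since $\sum_l(a_{2l}-a_{2l+1})^2\le a_1^2$, we obtain

$$
\sum_l\alpha_l^*\alpha_l\preceq3\sum_{i\in G}a_i^2X_i^*X_i\preceq3D_GP_G,\qquad\sum_l\|\alpha_l\|^2\le3\tau D_G . \tag{14}
$$

The outgoing side satisfies the same estimates. Hence (6) gives, with high probability, $\|B_G\|^2\le O(\tau\ell)D_G$ for every group. The Cauchy–Schwarz inequality also gives $B_G^*B_G\preceq D_GQ_G$.

Condition on outgoing signs for which these bounds hold. Then (13) is a sum of independent mean-zero terms $Z_{G,l}=\zeta_l\alpha_l^*\Gamma_GB_G/D_G$. By (11) and (14),

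$$
\sum Z_{G,l}Z_{G,l}^*\preceq O(\tau\ell)\sum_GP_G\preceq O(\tau\ell)I,\qquad
\sum Z_{G,l}^*Z_{G,l}\preceq3\tau\sum_GQ_G\preceq6\tau I .
$$

By (6), the norm of (13) is $O(\sqrt\tau\,\ell)$ with high probability. All levels together contribute $O(\sqrt\tau\,\ell^2)$.

*The rotations.* Condition on the final groups. The expected overlap of two arcs is $a_ib_j/D_G$, so the rotation errors $Z_G$ are independent and have mean zero. Applying Cauchy–Schwarz to each of the two couplings gives

$$
|\langle x,Z_Gy\rangle|\le2\langle x,P_Gx\rangle^{1/2}\langle y,Q_Gy\rangle^{1/2}.
$$

Both $\|P_G\|$ and $\|Q_G\|$ are at most $(k+4)\tau$. Hence

$$
Z_GZ_G^*\preceq4(k+4)\tau P_G,\qquad Z_G^*Z_G\preceq4(k+4)\tau Q_G .
$$

By (6) and (11), the rotations contribute $O(\sqrt{k\tau\ell})$ with high probability.

For small enough $c_0$, the total error form is at most $\epsilon\|x\|_S\|y\|_S$. The values of $x$ and $y$ on $F$ are free in (12). Choosing them as in (7) proves the lemma. □

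### 4.2. Convergence Analysis

Theorem 1 concerns one block elimination, and Theorem 2 concerns the full iteration.

**Theorem 1.** *Let $S$ be a network of margin 1 and size $\omega$, and let $C$ be any set of vertices. With high probability, Algorithm 2 returns a network $S'\approx_\epsilon\operatorname{Sc}(S,C)$ with margin 1, size at most $\omega$, and at most $(1+\epsilon)m+n\Phi$ edges. The work is $(m+n)\Phi$ and the depth is $\Phi$.*

**Proof.** In each round, an eliminated vertex is replaced by at most one relay, whose contribution to the size is no larger. Thus all inputs to Algorithm 1 have at most $2n$ vertices, size at most $2\omega$, and margin $\eta/n$. The blocks $J_v$ on $C$ always satisfy $\operatorname{Re}J_v\succeq I$.

Each round changes the edge count from $m'$ to at most $(1+\eta)m'+n\Phi$. Since $(1+\eta)^r\le1+\epsilon$, the bounds on edges, work and depth follow.

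Now follow the Schur complement onto $C$ through one round. After Step 2, the row of a new relay is $D'_v(y_{v'}-y_v)$. Eliminating the new relays would restore the previous matrix, so this step changes nothing. Step 3 gives an $\eta$-approximation by Lemma 1(c). Step 4 gives a $2\eta$-approximation by Lemmas 3 and 1(b).

Let $M_t$ be the sum of the auxiliary degrees after $t$ rounds. With probability $1/2$, an auxiliary vertex $v$ is replaced by a relay or disappears. Conditional on this event, $\mathbb ED'_v\le D_v/2$, because there are no loops. Elimination increases no degree. Hence

$$
\mathbb EM_r\le(3/4)^r\omega .
$$

For large enough $c_1$, Markov's inequality gives $M_r\le\eta/2$ with high probability.

Set to zero the labels of all edges that touch an auxiliary vertex. Their total weight is at most $2M_r\le\eta$, so this is a further $\eta$-approximation by Lemma 1(c). The Schur complement is now the principal submatrix on $C$, which is the returned network.

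The accuracies sum to $(3r+1)\eta\le\epsilon/2$. Lemma 1(a) completes the proof. □

**Theorem 2.** *Let $V$ be a network of margin 1 and size $\omega$. With high probability, Algorithm 3 reaches $C_p=\emptyset$, and the following statements hold.*

*(a) On each pivot $\Lambda_i$, a block Jacobi or block Gauss–Seidel sweep reduces the error by a factor of at least two in the norm $\max_v\|y_v\|$.*

*(b) The matrix $\tilde V=W\Lambda^{-1}H$ is invertible. There is a norm with $\|y\|\le\|y\|_\diamond\le\sqrt\omega\,\|y\|$ for which*

$$
\|(I-\tilde V^{-1}V)y\|_\diamond\le\tfrac17\|y\|_\diamond\qquad\text{for all }y. \tag{15}
$$

**Proof.** By Markov's inequality, a marked vertex fails each of its two tests with probability at most $1/4$. Each vertex therefore enters $F_i$ with probability at least $1/16$. This gives $\mathbb E|C_p|\le(15/16)^pn$, so $C_p$ is empty with high probability.

Part (a) follows from the test on outgoing weights and the bound $\|(D_vI+J_v)^{-1}\|\le1/(D_v+1)$.

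For (b), pad all matrices with zeros. Put

$$
U_i=\operatorname{Re}S_i,\qquad E_i=S_i-\operatorname{Sc}(S_{i-1},C_i),\qquad\tilde S_i=S_i+\sum_{l>i}E_l .
$$

Theorem 1 and Lemma 1(a) give

$$
E_i=U_i^{1/2}\Theta_iU_i^{1/2},\qquad\|\Theta_i\|\le\frac1{8p}. \tag{16}
$$

The matrices $\tilde S_i$ and $S_i$ agree in the rows and columns of $F_i$, and $\operatorname{Sc}(\tilde S_i,C_{i+1})=\tilde S_{i+1}$. Thus $W\Lambda^{-1}H$ is the exact block factorization of $\tilde S_0$. In particular, $\tilde V=V+\sum_lE_l$ is invertible.

Define

$$
\gamma=\max_{i,j}\|U_i^{1/2}\tilde V^{-1}U_j^{1/2}\| .
$$

Fix $i\le j$ and a unit vector $z$. Put $b=U_j^{1/2}z$ and $y=\tilde V^{-1}b$. Then $\|U_l^{1/2}y\|\le\gamma$ for every $l$. Since $b$ is supported in $C_j\subseteq C_i$, we have $\tilde S_iy=b$. Hence

$$
\|U_i^{1/2}y\|^2=\operatorname{Re}\,y^*b-\sum_{l>i}\operatorname{Re}\,y^*E_ly\le\gamma+\frac{\gamma^2}8 .
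$$

The same argument for the adjoint matrices covers $i>j$. So $\gamma^2\le\gamma+\gamma^2/8$, that is, $\gamma\le8/7$.

Let $\|y\|_\diamond=\max_i\|U_i^{1/2}y\|$. The comparison with $\|y\|$ follows from $U_0\succeq I$ and $U_i\preceq\omega I$. Finally, $I-\tilde V^{-1}V=\sum_l\tilde V^{-1}E_l$. By (16), its induced norm is at most $\gamma/8\le1/7$. □

The factors also have nearly optimal rates in the measure of [1], provided each is scaled separately.

**Corollary 1.** *Under the conclusions of Theorem 2, row and column scalings with $d\times d$ diagonal blocks and condition numbers $e^{O(\ell^2)}$ turn each of $W$ and $H$ into a matrix with $\varrho\le1-1/(49nd)$.*

**Proof.** Use the values of $D_v$ and $J_v$ at the level where $v$ is eliminated. Multiply block row $v$ by $(D_v+1)^{1/2}(D_vI+J_v)^{-1}$ and block column $v$ by $(D_v+1)^{-1/2}$. By the Schur test with weights $(D_v+1)^{1/2}$, each pivot is now within $1/2$ of the identity.

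Conjugating by $t^{\pm i}$ on level $i$, with $t=e^{O(\ell)}$, reduces the norm of the strictly block triangular part to at most $1/4$. All singular values then lie in $[1/4,7/4]$. □

No nonsingular matrix of order $nd$ has $\varrho<1-1/(nd)$.

## 5. Complexity Analysis

### 5.1. Time Complexity

We first treat networks, including singular and inconsistent systems.

**Theorem 3.** *Let $V$ be a given network of size $\omega$, with no assumption of positive margin. Suppose a bound $\kappa\ge\max(2,\omega\|V^\dagger\|)$ is given, and put $L=\log((m+n)d\kappa/\epsilon)$. For any $c$, a randomized algorithm finds $y$ with*

$$
\|y-V^\dagger c\|\le\epsilon\|V^\dagger\|\,\|c\|
$$

*in work $(m+n)\operatorname{poly}(dL)$ and depth $\operatorname{poly}(dL)$. It succeeds with probability at least $1-e^{-L}$.*

**Proof.** First suppose that the margin is 1. Since $(1+1/(16p))^p\le2$, Theorem 1 shows that every $S_i$ has at most

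$$
2m+n\operatorname{poly}(d\ell) \tag{17}
$$

edges. The factorization therefore takes work $(m+n)\operatorname{poly}(d\ell)$ and depth $\operatorname{poly}(d\ell)$.

An application of $\tilde V^{-1}$ through (5) is a composition of $O(p)$ linear maps, each of norm $e^{O(\ell)}$. Replace every pivot solve by $t$ Jacobi sweeps started from zero. By Theorem 2(a), the composition changes by at most $2^{-t}e^{O(\ell^2)}$ in norm. For $t=O(\ell^2)$, iteration (5) still contracts by $1/2$ in $\|\cdot\|_\diamond$. So $O(\log(\omega/\epsilon))$ iterations give relative error $\epsilon$. Rescaling handles any positive margin.

For a general network, $Vx=0$ implies $\operatorname{Re}\,x^*Vx=0$. Since $\operatorname{Re}V\succeq0$, it follows that $V^*x=0$. Thus $V=V_1\oplus0$ in an orthonormal basis, with $V_1$ invertible. For $\lambda=\epsilon\omega/(8\kappa)$,

$$
(V+\lambda I)^{-2}V=V_1^{-1}(I+\lambda V_1^{-1})^{-2}\oplus0
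$$

is within $\epsilon\|V^\dagger\|/2$ of $V^\dagger$. The network $V+\lambda I$ has margin $\lambda$. Two solves with it, to relative error $e^{-O(L)}$, finish the computation. □

Networks are dominant by both rows and columns. The main theorem requires only (1).

**Theorem 4.** *Let $V$, $N$ and $\kappa\ge2$ be given and satisfy (1). Let $m$ be the number of nonzero blocks of $V$, and put $L=\log(nd\kappa/\epsilon)$. For any $c$, a randomized algorithm finds $y$ with*

$$
\|y-V^{-1}c\|\le\epsilon\|V^{-1}c\|
$$

*in work $m\operatorname{poly}(dL)$ and depth $\operatorname{poly}(dL)$. It succeeds with probability at least $1-e^{-L}$.*

**Proof.** Multiply block row $u$ by $V_{uu}^{-1}$. The resulting matrix $B=I-M$ satisfies $\|M_{uv}\|\le N_{uv}$ and $\|B^{-1}\|\le\kappa$.

For $\lambda>0$, put $A_\lambda=(1+\lambda)I-N$. By the Neumann series, every power of $\lambda A_\lambda^{-1}$ is a convex combination of powers of $N$. Hence

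$$
A_\lambda^{-1}\ge\frac I{1+\lambda}\ \text{ entrywise},\qquad\|(\lambda A_\lambda^{-1})^j\|_\infty\le\kappa\quad(j\ge0). \tag{18}
$$

For the transposed powers, the bound is $n\kappa$. We use only $1/(6\kappa)\le\lambda\le2n\kappa$.

Call a pair of real vectors $(f,g)$ a *scaling for $\lambda$* if all entries of $A_\lambda^Tf$ and $A_\lambda g$ lie in $[1/2,3/2]$. By (18), the entries of $f$ and $g$ then lie between $1/(2+2\lambda)$ and $3n\kappa/(2\lambda)$.

*A scaling yields a solver.* Multiply the block rows of $B+\lambda I$ by $f_u$ and its block columns by $g_v$. Give the edge $u\to v$ the weight $f_uN_{uv}g_v$ and the label $M_{uv}/N_{uv}$. The diagonal coefficient $(1+\lambda)f_ug_u$ exceeds the outgoing weight by $f_u(A_\lambda g)_u$. It exceeds the incoming weight by $g_u(A_\lambda^Tf)_u$.

Both excesses are at least $\mu=1/(4+4\lambda)$. Put $J_u=\mu I$ and assign the remaining excesses to ground edges. This is a network with margin $\mu$, size $e^{O(L)}$ and $O(m)$ edges. Theorem 3 therefore solves systems in $B+\lambda I$ to relative error $e^{-O(L)}$ within the stated bounds. The same construction with $d=1$ solves systems in $A_\lambda$ and $A_\lambda^T$.

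*A solver yields the next scaling.* For $\lambda=2n\kappa$, the choice $f=g=\mathbf 1/(1+\lambda)$ is a scaling. Given a scaling for $\lambda$, use

$$
A_{\lambda/2}^{-1}\mathbf 1=\sum_{j\ge0}2^{-j}(\lambda A_\lambda^{-1})^jA_\lambda^{-1}\mathbf 1
$$

and the corresponding identity for the transpose. By (18), $O(L)$ terms, computed with solves of relative error $e^{-O(L)}$, give a scaling for $\lambda/2$.

After $O(L)$ halvings we reach $1/(6\kappa)\le\lambda\le1/(3\kappa)$. Then $\|\lambda(B+\lambda I)^{-1}\|\le1/2$, and

$$
B^{-1}=\sum_{j\ge0}\lambda^j(B+\lambda I)^{-j-1}.
$$

Again, $O(L)$ terms computed with solves of relative error $e^{-O(L)}$ suffice. In total, Theorem 3 is used $O(L^2)$ times. □

With $P$ processors, the running time is therefore $(m/P+1)\operatorname{poly}(dL)$. For $d=1$, one takes $N_{uv}=|V_{uv}/V_{uu}|$.

### 5.2. Memory Complexity

By (17), the factors $W$, $H$ and $\Lambda$ together contain $O(m\ell)+n\operatorname{poly}(d\ell)$ nonzero blocks. Each intermediate network has $O(m)+n\operatorname{poly}(d\ell)$ edges and can be discarded after use. Theorem 4 thus needs $m\operatorname{poly}(dL)$ memory units. Inequality (15) holds for all vectors simultaneously, so one factorization serves any number of right-hand sides.

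## 6. Evaluation of the Dominance Assumption

Even a very small violation of dominance admits all sparse linear systems.

**Proposition 2.** *Let $A\in\mathbb C^{n\times n}$ be nonsingular and let $0<\delta\le1$. Systems in $A$ reduce to systems in a matrix of order $2n$ with unit diagonal, $O(\operatorname{nnz}A)$ nonzeros, and absolute off-diagonal row sums at most $1+\delta$. Its condition number is $O(\sqrt n\,\|A\|\|A^{-1}\|/\delta)$ times a polynomial in $n$.*

**Proof.** Put $A'=\delta A/\|A\|_\infty$ and

$$
V=\begin{pmatrix}I&-I\\A'-I&I\end{pmatrix},\qquad
V^{-1}=\begin{pmatrix}A'^{-1}&A'^{-1}\\A'^{-1}-I&A'^{-1}\end{pmatrix}.
$$

The right-hand side $(0,c)$ has the solution $(A'^{-1}c,A'^{-1}c)$. The bounds follow from the two formulas. □

Extending Theorem 4 to row sums $1+n^{-a}$, for any fixed $a$, would thus solve all polynomially conditioned sparse systems in nearly linear time.

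## 7. Conclusions

Complex and block diagonally dominant systems can be solved in nearly linear work and polylogarithmic depth, with no symmetry assumption. For this class, the factors sought in [1] can be found in approximate form at nearly the cost of reading the matrix. The key step is Theorem 1, which approximates any Schur complement of a network while almost preserving its number of edges.

The results are asymptotic and assume exact arithmetic. The powers of $d$ and of the logarithms are large, and we report no experiments. Three questions remain: an analysis in finite precision, factors of size nearly linear in $n$ when $m\gg n$, and block dominance in norms other than the spectral norm.
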